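# ON A REYNOLDS-TYPE ELLIPTIC PROBLEM AND THE CONTROL OF ITS COEFFICIENTS. A SHORT PROOF BY THIN LAYERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the results of Ciuperca, El Alaoui Talibi and Jai on the Dirichlet problem for $\nabla\cdot[(ay+b)\nabla y]=\nabla\cdot d(y)$. The matrices $a,b$ are bounded and uniformly elliptic, $d$ is Lipschitz in $y$ and vanishes at $y=0$, and the boundary datum is a bounded nonnegative $H^1$ function. There is exactly one bounded nonnegative weak solution. If the coefficients depend continuously on a control with prescribed bounds on its values and total variation, every cost which is lower semicontinuous on $L^1\times H^1$ has a minimizer. One elementary inequality gives the sign of the solution, an explicit upper bound and uniqueness. The proof works on bounded Lipschitz domains of any dimension.

## 1. Introduction

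The head of a hard disk drive rests on a thin film of air, and the load which this film can carry depends on the shape of the head. With first-order slip at the walls, the pressure $y$ and the gap $u$ are related by the compressible Reynolds equation

$$\begin{cases}\nabla\cdot[(u^3y+6Ku^2)\nabla y]=\nabla\cdot(uy\Lambda)& x\in\Omega\\ y=p_a& x\in\partial\Omega.\end{cases}\tag{1.1}$$

Here $\Omega\subset\mathbb R^2$, $K>0$ is the Knudsen number, $\Lambda\in\mathbb R^2$ is the bearing number and $p_a$ is the ambient pressure. Good designs have steps, so the theory has to allow a discontinuous $u$.

Chipot and Luskin [5] solved (1.1) for Lipschitz gaps. Ciuperca, El Alaoui Talibi and Jai [7] treated bounded measurable gaps, within the following general problem:

$$\min_{u\in U_{ad}}F(u,y(u))\tag{O}$$

where $y(u)$ is the solution of

$$\begin{cases}\nabla\cdot\{[a(x,u)y+b(x,u)]\nabla y\}=\nabla\cdot d(x,u,y)& x\in\Omega\\ y=g& x\in\partial\Omega\\ y\ge0& x\in\Omega\end{cases}\tag{P}$$

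and

- $\Omega\subset\mathbb R^n$ is a bounded domain with Lipschitz boundary (in [7] the boundary is smooth and $n\le3$);
- $U$ is the set of measurable functions $u:\Omega\to[\alpha,\beta]$, with the $L^1$ distance, for given $0<\alpha\le\beta$;
- $U_{ad}=\{u\in U: TV(u)\le c\}$, where $TV$ is the total variation and $c>0$.

Their main results are existence, uniqueness and comparison for the state equation [7, Ths. 2.6, 2.7, Cor. 2.8] and the existence of an optimal control [7, Th. 4.4]. They construct an invariant set for a fixed point map from a weighted energy estimate and Stampacchia's iteration lemma. Uniqueness comes from a logarithmic estimate, and the control problem from a term-by-term weak limit. Buscaglia, Ciuperca and Jai [4] studied wider classes of lubrication equations. In the form in which it was recently applied by Raiouadi, El Alaoui Talibi and Hilal [11], their theory uses a Kirchhoff change of unknown and a Sobolev-type estimate, which leaves a condition to be checked on a range of pressures.

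We prove these results of [7] under the same hypotheses: $a,b$ bounded and uniformly elliptic, $d$ Lipschitz in $y$ and zero at $y=0$, all three continuous in $u$, and $g\in H^1$ bounded and nonnegative. The observation behind the proof is that on a thin layer $\{t<y<t+\epsilon\}$ the diffusion is at least of order $1+t$, while $d$ is at most of order $1+t$. The level $t$ therefore cancels from the energy estimate on the layer. A single inequality for layers then gives positivity, boundedness and uniqueness, with no invariant set to construct, no iteration lemma and no change of unknown. A single continuity lemma for the linear problem gives both the fixed point and the optimal control, with no weak limit.

The devices themselves are classical. Differential inequalities for the measure of level sets go back to Maz'ya [10] and Talenti [12]. They are combined with a truncation of the coefficients by Alvino *et al.* [1]. Proving uniqueness with a small truncation of the difference of two solutions is the method of Artola [2], Chipot and Michaille [6], and Boccardo, Gallouët and Murat [3]. Our contribution is the cancellation just described and the reduction of the whole proof to two short lemmas and their applications.

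Section 2 deals with (P), Section 3 with (O), and Section 4 returns to (1.1). The optimality conditions of [7] and the linear theory developed there for them play no part in these results and are not discussed.

## 2. Study of the state problem

### 2.1. Hypotheses and a preliminary inequality

The functions $a,b:\Omega\times[\alpha,\beta]\to\mathbb R^{n\times n}$ and $d:\Omega\times[\alpha,\beta]\times\mathbb R^+\to\mathbb R^n$ are measurable in $x$ and continuous in the other variables. No symmetry is assumed. There are constants $\gamma,M,L>0$ and $\bar g\ge0$ such that, for a.e. $x$, all $u\in[\alpha,\beta]$, $\xi\in\mathbb R^n$ and $s,t\ge0$,

$$a\xi\cdot\xi\ge\gamma|\xi|^2,\qquad b\xi\cdot\xi\ge\gamma|\xi|^2,\qquad |a\xi|\le M|\xi|,\qquad |b\xi|\le M|\xi|,\tag{$H_{ab}$}$$

$$d(x,u,0)=0,\qquad |d(x,u,s)-d(x,u,t)|\le L|s-t|,\tag{$H_d$}$$

$$g\in H^1(\Omega),\qquad 0\le g\le\bar g.\tag{$H_g$}$$

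These hypotheses are assumed throughout. The problem called (PGEN) in [7] is the case in which $a,b,d$ do not depend on $u$.

We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$. An equation $\nabla\cdot(A\nabla w)=\nabla\cdot f$ always means

$$\int_\Omega A\nabla w\cdot\nabla v\,dx=\int_\Omega f\cdot\nabla v\,dx\qquad\forall v\in H_0^1(\Omega).$$

**Definition 2.1.** As in [7], a *positive weak solution* of (P) is a function $y\in(g+H^1_0(\Omega))\cap L^\infty(\Omega)$ which satisfies the equation in this sense and is nonnegative a.e.

We shall use the Sobolev inequality $\|v\|_{n/(n-1)}\le\|\nabla v\|_1$ for $v\in W_0^{1,1}(\Omega)$, where the exponent is $\infty$ if $n=1$ (see the proof of [9, Th. 7.10]). Together with Hölder's inequality it gives

$$\|v\|_1\le|\{v\ne0\}|^{1/n}\,\|\nabla v\|_1.\tag{2.1}$$

**Lemma 2.2.** *Let $A\in L^\infty(\Omega)^{n\times n}$ and $f\in L^2(\Omega)^n$. Let $w\in H^1(\Omega)$ satisfy $\nabla\cdot(A\nabla w)=\nabla\cdot f$ and $w\le0$ on $\partial\Omega$. Let $\epsilon,\lambda>0$, and suppose that $A\xi\cdot\xi\ge\lambda|\xi|^2$ for all $\xi$, a.e. on the layer $E=\{0<w<\epsilon\}$. Then*

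$$\epsilon\,|\{w>\epsilon\}|\le\frac1\lambda\,|\{w>0\}|^{1/n}\,|E|^{1/2}\,\|f\|_{L^2(E)}.\tag{2.2}$$

*Proof.* The function $v=\min(w^+,\epsilon)$ belongs to $H_0^1(\Omega)$, and $\nabla v=\mathbf 1_E\nabla w$. Testing the equation with $v$ gives $\lambda\|\nabla v\|_2\le\|f\|_{L^2(E)}$. By (2.1) and the Cauchy–Schwarz inequality,

$$\epsilon\,|\{w>\epsilon\}|\le\|v\|_1\le|\{w>0\}|^{1/n}\,|E|^{1/2}\,\|\nabla v\|_2.\qquad\square$$

### 2.2. Existence

We set

$$R=\bar g+\frac{nL}{\gamma}|\Omega|^{1/n},\qquad \tau(s)=\min(s^+,R).\tag{2.3}$$

To $(u,y)\in U\times L^2(\Omega)$ we associate

$$A=a(x,u)\tau(y)+b(x,u),\qquad f=d(x,u,\tau(y)).$$

These coefficients are bounded independently of $(u,y)$, and

$$A\xi\cdot\xi\ge\gamma(1+\tau(y))|\xi|^2\ge\gamma|\xi|^2,\qquad |f|\le L\tau(y).\tag{2.4}$$

By the Lax–Milgram theorem, the linear equation $\nabla\cdot(A\nabla z)=\nabla\cdot f$ has exactly one solution $z\in g+H_0^1(\Omega)$. We denote it by $S(u,y)$.

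**Lemma 2.3.** *The map $S:U\times L^2(\Omega)\to H^1(\Omega)$ is continuous and has bounded range.*

*Proof.* Testing with $z-g$ gives $\gamma\|\nabla(z-g)\|_2\le\|f-A\nabla g\|_2$. By Poincaré's inequality, the range is bounded.

Let $(u_k,y_k)\to(u,y)$, and let $A_k,f_k,z_k$ correspond to $(u_k,y_k)$. Subtracting the two equations and testing with $z_k-z\in H_0^1(\Omega)$, we get

$$\gamma\|\nabla(z_k-z)\|_2\le\|f_k-f\|_2+\|(A_k-A)\nabla z\|_2.$$

Every subsequence has a further subsequence along which $(u_k,y_k)\to(u,y)$ a.e. Along it the right-hand side tends to zero by dominated convergence. Hence $z_k\to z$ in $H^1(\Omega)$. $\square$

**Lemma 2.4.** *If $y=S(u,y)$, then $0\le y\le R$. Consequently $y$ is a positive weak solution of (P).*

*Proof.* By (2.4), $f=0$ on $\{y<0\}$. Lemma 2.2, applied to $w=-y$ with right-hand side $-f$, gives $|\{y<-\epsilon\}|=0$ for every $\epsilon>0$. So $y\ge0$.

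Let $\mu(t)=|\{y>t\}|$ and suppose that $\mu(R)>0$. For $\bar g<t<R$ and $0<\epsilon\le1$ we apply Lemma 2.2 to $w=y-t$. On the layer $E=\{t<y<t+\epsilon\}$ we have $t\le\tau(y)\le t+1$. By (2.4) we may take $\lambda=\gamma(1+t)$, and $|f|\le L(1+t)$ on $E$. The factor $1+t$ cancels in (2.2), and since $|E|\le\mu(t)-\mu(t+\epsilon)$,

$$\mu(t+\epsilon)\le\frac L\gamma\,\mu(t)^{1/n}\,\frac{\mu(t)-\mu(t+\epsilon)}{\epsilon}.$$

The function $\mu$ is nonincreasing, hence differentiable a.e., and it is positive on $[\bar g,R]$. Letting $\epsilon\to0$ we find

$$-(\mu^{1/n})'(t)\ge\frac{\gamma}{nL}\qquad\text{for a.e. }t\in(\bar g,R).$$

A nonincreasing function drops by at least the integral of minus its derivative. Therefore

$$|\Omega|^{1/n}>\mu(\bar g)^{1/n}-\mu(R)^{1/n}\ge\frac{\gamma}{nL}(R-\bar g)=|\Omega|^{1/n},$$

which is absurd. Thus $y\le R$. It follows that $\tau(y)=y$, and the equation $y=S(u,y)$ is (P). $\square$

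**Theorem 2.5.** *Assume $(H_{ab})$, $(H_d)$ and $(H_g)$. For every $u\in U$, problem (P) has a positive weak solution $y$, with $y\le\bar g+nL|\Omega|^{1/n}/\gamma$.*

*Proof.* By Lemma 2.3 and Rellich's theorem, $S(u,\cdot)$ is a continuous map of $L^2(\Omega)$ into itself with relatively compact range. Such a map has a fixed point by Schauder's theorem [9, Cor. 11.2], and Lemma 2.4 applies. $\square$

### 2.3. Uniqueness

**Theorem 2.6.** *Assume $(H_{ab})$ and $(H_d)$, and fix $u\in U$. Let $y_1,y_2$ be positive weak solutions of (P) with boundary data $g_1,g_2$. If $g_1\ge g_2$ on $\partial\Omega$, then $y_1\ge y_2$ a.e. in $\Omega$. In particular, the positive weak solution is unique.*

*Proof.* We omit the arguments $x$ and $u$. The difference $w=y_2-y_1$ is nonpositive on $\partial\Omega$ and satisfies

$$\nabla\cdot[(ay_1+b)\nabla w]=\nabla\cdot f,\qquad f=d(y_2)-d(y_1)-w\,a\nabla y_2.$$

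We have $|f|\le|w|\,h$ with $h=L+M|\nabla y_2|\in L^2(\Omega)$. So $f\in L^2(\Omega)^n$, and $|f|\le\epsilon h$ on $\{0<w<\epsilon\}$. Lemma 2.2 with $\lambda=\gamma$ gives, after division by $\epsilon$,

$$|\{w>\epsilon\}|\le\frac1\gamma\,|\Omega|^{1/n}\,\|h\|_2\,|\{0<w<\epsilon\}|^{1/2}.$$

As $\epsilon\to0$, the sets $\{0<w<\epsilon\}$ decrease to the empty set. Hence $|\{w>0\}|=0$. $\square$

From now on $y(u)$ denotes the positive weak solution of (P). By the above, it is the only fixed point of $S(u,\cdot)$.

## 3. Study of the control problem

We recall a standard compactness property [8, Sect. 5.2]. On a bounded Lipschitz domain, a sequence bounded in $BV(\Omega)$ has a subsequence which converges in $L^1(\Omega)$, and $TV$ is lower semicontinuous for this convergence. This holds for the Euclidean total variation and for the equivalent coordinatewise one used in [7]. Thus $U_{ad}$ is a compact subset of $U$. It is not empty, since it contains the constant $\alpha$.

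**Theorem 3.1.** *Assume $(H_{ab})$, $(H_d)$ and $(H_g)$. Let $F:U_{ad}\times H^1(\Omega)\to\mathbb R$ be continuous, or only lower semicontinuous, for the norm of $L^1(\Omega)\times H^1(\Omega)$. Then (O) has a solution.*

*Proof.* Let $(u_k)$ be a minimizing sequence and let $y_k=y(u_k)=S(u_k,y_k)$. By Lemma 2.3, $(y_k)$ is bounded in $H^1(\Omega)$. Along a subsequence, $u_k\to u^*\in U_{ad}$ in $L^1(\Omega)$ and $y_k\to y^*$ in $L^2(\Omega)$. By Lemma 2.3 again,

$$y_k=S(u_k,y_k)\longrightarrow S(u^*,y^*)\qquad\text{strongly in }H^1(\Omega).$$

Hence $y^*=S(u^*,y^*)$, that is, $y^*=y(u^*)$. Finally $F(u^*,y^*)\le\liminf F(u_k,y_k)$, which is the infimum in (O). $\square$

**Remark 3.2.** The proof of [7, Th. 4.4] establishes weak $H^1$ convergence of the states and then invokes the continuity of $F$. For a general cost that step requires strong convergence, which the argument above provides.

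**Remark 3.3.** The continuity hypothesis of [7] does not name the topology of $U_{ad}$. The proof there uses the $L^r$ topologies, $1\le r<\infty$, which all coincide on $U$ with the one used here. Continuity for the $BV$ norm would not suffice. Indeed, if $\alpha<\beta$ and $u_0=(\alpha+\beta)/2$, the cost $\|u-u_0\|_1+c-TV(u)$ is positive on $U_{ad}$. It tends to zero along small rapid oscillations about $u_0$ with total variation $c$.

## 4. Application to the slider bearing

Let $n=2$, let $\Lambda=(\Lambda_1,\Lambda_2)$ with $\Lambda_1\ne0$, and let $p_a\in H^1(\Omega)$ with $0\le p_a\le\bar p$. The two criteria considered in [7], for the load and for the drag, are

$$F_1(u,y)=-\int_\Omega(y-p_a)\,dx,\qquad F_2(u,y)=\left(\int_\Omega\Big(\frac1u-\frac{3u}{\Lambda_1}\frac{\partial y}{\partial x_1}\Big)dx\right)^2.$$

**Corollary 4.1.** *For every $K>0$ and $u\in U$, problem (1.1) has a unique positive weak solution $y(u)$, and*

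$$0\le y(u)\le\bar p+\frac{2\beta|\Lambda|}{\alpha^3}\,|\Omega|^{1/2}.$$

*For every $\theta\in[0,1]$, problem (O) with $F=\theta F_1+(1-\theta)F_2$ has a solution.*

*Proof.* Let $\kappa=6K/\alpha$. In terms of $y/\kappa$, problem (1.1) is (P) with

$$a=u^3I,\qquad b=\alpha u^2I,\qquad d(x,u,s)=us\Lambda/\kappa,\qquad g=p_a/\kappa.$$

The hypotheses hold with $\gamma=\alpha^3$, $M=\beta^3$, $L=\beta|\Lambda|/\kappa$ and $\bar g=\bar p/\kappa$. Theorems 2.5 and 2.6 give the first assertion. Convergence in $U$ implies the convergence of $u$ and $1/u$ in $L^2(\Omega)$, so $F_1$ and $F_2$ are continuous on $U\times H^1(\Omega)$. Theorem 3.1 gives the second assertion. $\square$
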